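# Age-Bounded Worker Selection Takes $R^{2-\Theta(1/(M-S))}$ Rounds in the Worst Case on Convex Losses with a Common Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-based selection rules for local SGD promise that each of the $M$ workers participates at least once in every $R$ rounds. This paper determines what that promise guarantees by itself. We consider $S$ workers per round, a constant stepsize, exact local gradients, and smooth convex losses with a common minimizer. Let $K=M-S+1$, and let $\kappa$ be the condition number. With the other parameters fixed, every such schedule halves the distance to the minimizer within $O(\kappa R^{2-1/(2K)})$ rounds. Conversely, for $K\ge400$, all large $R$ and $5M\le\kappa\le R$, we construct a high-dimensional least-squares problem and a schedule that need more than $\kappa R^{2-400/K}$ rounds. Thus the exponent of $R$ tends to the classical value 2 as $K$ grows, and it falls short of 2 by exactly the order $1/K$. The construction also shows that, for fixed $K\ge400$, the best constant in Sakai's inequality for $n$ projections onto $K$ subspaces grows as $n^{1-\Theta(1/K)}$.

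## I. Introduction

In parameter-server (PS) learning, communication is saved by letting a few workers take several local steps in each round [2]. To keep workers from being neglected, the PS can record their ages and force stale ones to participate. This device appears in CADA [3], and it is the basis of the AgeSel rule of Zhu, Zhang and Wang [1]. Their convergence bound depends on the selection rule only through the number $R$ of rounds needed to visit all workers. Moreover, $R$ appears only in a residual term and not in the term that decays with time. It is natural to ask for the best guarantee that can be expressed through $R$.

Existing analyses of general participation patterns [4]–[6] need the workers to contribute in nearly correct proportions in order to have a vanishing error. An age bound does not ensure this. When the losses share a minimizer, however, proportions cause no bias, and the question becomes one of speed.

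The closest earlier work then comes from projection methods, where an age bound is called intermittent or quasi-periodic control [7]–[9]. The standard argument bounds the displacement over a window by the Cauchy–Schwarz inequality and gives order $\kappa R^2$ rounds. The obvious lower bound is of order $\kappa R$. The gap reflects the unknown growth of the best constant in the inequality
$$\|x_n-x_0\|^2\le s_K(n)\sum_{t=1}^n\|x_t-x_{t-1}\|^2, \tag{1}$$
used by Sakai [9], where each $x_t$ is the projection of $x_{t-1}$ onto one of $K$ subspaces. The divergent products of Paszkiewicz [10], Kopecká and Müller [11], and Kopecká and Paszkiewicz [12] show that $s_K(n)$ is unbounded for $K\ge3$. Their words are at least exponentially long in the reciprocal of the loss of norm, so they yield no power of $n$.

In this paper, we identify the exponent up to a constant factor in its distance from the classical value. For smooth convex losses with a common minimizer and exact gradients, the worst-case number of rounds is $R^{2-\Theta(1/K)}$, where $K=M-S+1\ge400$ is fixed and $R\to\infty$. The main contribution is the lower bound. It shows that a fixed number of workers can force a nearly quadratic dependence on the age bound, and that $O(1/\varepsilon)$ workers suffice to come within $\varepsilon$ of exponent 2. The upper bound shows that $\Omega(1/\varepsilon)$ workers are needed.

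Several ideas are borrowed. Imitating many projections with few, through small perturbations, goes back to [10]–[12], which also use the rotation of a vector by projections onto successive lines. Our recursion alternates amplification with alphabet reduction, a pattern familiar from Dinur's proof of the PCP theorem [13]. The last step uses tree addressing in the manner of [14] and Halmos's dilation [15]. All proofs are self-contained.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and for a function it is the supremum of that norm. The symbols $\mathbf e_a$ denote orthonormal vectors indexed by objects $a$. All projections are orthogonal.

## II. Problem Formulation

### A. System Model

As in [1], the objective is $\mathcal L=\sum_{m=1}^M(N_m/N)\mathcal L_m$, where the weights are positive and sum to one. In round $j$, a set $\mathcal M^j$ of $S$ workers receives $\theta^j$. Each of them takes $U$ gradient steps of size $\eta$ on its own loss. Writing $T_m$ for these $U$ steps, the PS forms
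$$\theta^{j+1}=\frac1S\sum_{m\in\mathcal M^j}T_m\theta^j .$$
Gradients are exact, and $0<\eta\le1/L$. This includes the range $\eta\le 1/(8LU)$ of [1]. We put $K=M-S+1$.

A schedule $(\mathcal M^j)$ is **$R$-bounded** if every worker occurs in every $R$ consecutive rounds.

AgeSel with threshold $\tau_{\max}$ is $R$-bounded for $R=\tau_{\max}+\lceil M/S\rceil$. Indeed, once a worker is overdue, each other worker can be preferred to it at most once. Conversely, if $\tau_{\max}\ge R$, an $R$-bounded schedule never triggers the threshold. Each of its finite prefixes therefore has positive probability under AgeSel. Our results thus also describe the guarantees of AgeSel that hold with probability one.

### B. Performance Metrics

The first metric is the one analyzed in [1], namely $\frac1J\sum_{j<J}\|\nabla\mathcal L(\theta^j)\|^2$.

The second is the number of rounds needed to halve $\|\theta^j-\theta^*\|$. Let $J^*(R,\kappa)$ be its supremum over all dimensions, initial points, $R$-bounded schedules, and problems that satisfy the assumptions below with $\mathcal L$ being $(L/\kappa)$-strongly convex. The corresponding communication cost is $2SJ^*$.

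## III. Worst-Case Analysis of Age-Bounded Selection

### A. Assumptions

**Assumption 1** (Smoothness and Convexity). *Each $\mathcal L_m$ is convex and $L$-smooth.*

**Assumption 2** (Common Minimizer). *Some point $\theta^*$ minimizes every $\mathcal L_m$.*

Without Assumption 2, an age bound does not make the error small. Take $M=2$, $S=U=\tau_{\max}=1$, the losses $\frac12(\theta-1)^2$ and $\frac12(\theta+1)^2$, and weights $3/4$ and $1/4$. AgeSel alternates between the workers, and its iterates approach the cycle $\pm\eta/(2-\eta)$. Since $\nabla\mathcal L(\theta)=\theta-1/2$, the first metric tends to a limit of at least $1/4$.

Theorem 1 of [1] asserts a limit of order $\eta$ here, so it does not hold as stated. Its proof treats the workers selected by age as an unbiased sample.

### B. Upper Bound

We begin with an improvement of the Cauchy–Schwarz estimate.

**Lemma 1.** *Under Assumptions 1–2, for every schedule and all $j\ge0$, $n\ge1$,*
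$$\|\theta^{j+n}-\theta^j\|^2\le25K^2SU\,n^{1-\frac1{2K}}\big(\|\theta^j-\theta^*\|^2-\|\theta^{j+n}-\theta^*\|^2\big).$$

**Theorem 1.** *Under Assumptions 1–2, every $R$-bounded schedule satisfies*
$$\frac1J\sum_{j<J}\|\nabla\mathcal L(\theta^j)\|^2\le\frac{52K^2SUL\,R^{2-\frac1{2K}}\,\|\theta^0-\theta^*\|^2}{\eta J}.$$
*Moreover, $J^*(R,\kappa)\le\dfrac{104K^2SU}{\eta L}\,\kappa R^{2-\frac1{2K}}$.*

The proofs are given in Appendices A and B. No residual term remains, but the decaying term now carries a power of $R$.

### C. Lower Bound

The next lemma is the core of the paper. It gives a short product of few projections that moves a vector far while losing very little norm.

**Lemma 2.** *Fix an integer $h\ge8$. For all sufficiently large $R$ and every $\sigma\in(0,1]$, there are at most $16h+13$ projections $P_i$ on a Euclidean space, a vector $X\ne0$, and a product $\Pi$ of at most $R^{1-1/(2h)}$ factors $P_i$, in which every $P_i$ occurs, such that:*

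1. *$\Pi X=\lambda X$ with $\lambda\ge\exp(-144\sigma^2R^{-1+21/h})$;*
2. *$\sum_i(I-P_i)\succeq\frac29\sigma^2I$;*
3. *some initial segment of $\Pi$ moves $X$ by at least $\frac23\sigma\|X\|$.*

**Theorem 2.** *Fix $M$, $S$, $U$ and $\eta L\in(0,1]$, with $K\ge400$. For all sufficiently large $R$ and all $\kappa\in[5M,R]$, there are equally weighted least-squares losses satisfying Assumptions 1–2, with $\mathcal L$ being $(L/\kappa)$-strongly convex, an initial point, and an $R$-bounded schedule such that*
$$\|\theta^j-\theta^*\|>\tfrac12\|\theta^0-\theta^*\|\qquad\text{for all }j\le\kappa R^{2-400/K}.$$

**Corollary 1.** *For fixed $K\ge400$ and all large $n$, the best constant in (1) satisfies*
$$n^{1-400/K}\le s_K(n)\le25K^2\,n^{1-1/(2K)}.$$

These statements are proved in Appendices C and D.

## IV. Discussion of the Results

**The exponent has the right order.** In the range of Theorem 2,
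$$\kappa R^{2-400/K}\le J^*(R,\kappa)\le O\big(\kappa R^{2-1/(2K)}\big).$$
The exponents depend on the system only through $M-S$, the number of workers left out of a round. Local steps do not change them.

**The decaying term must depend on $R$.** Take $\kappa=5M$ in Theorem 2. By strong convexity, $\|\nabla\mathcal L(\theta^j)\|\ge L\|\theta^0-\theta^*\|/(10M)$ throughout the stated horizon. Consider a bound on the first metric of the form $CR^a(\mathcal L(\theta^0)-\mathcal L^*)/(\eta UJ)$, with $C$ independent of $R$ and of the dimension. If it holds for all $R$-bounded schedules, then $a\ge2-400/K$.

**Scope.** The hard instance has a dimension that grows with $R$, and its schedule is adversarial. Theorem 2 does not bound the expected performance of AgeSel. It shows that a better expected rate must use the randomness of the unforced selections, since the age bound cannot supply it.

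## V. Conclusions

For smooth convex losses with a common minimizer and exact gradients, we showed that an age bound $R$ costs $R^{2-\Theta(1/K)}$ rounds in the worst case when $K=M-S+1\ge400$. The constants $1/2$ and $400$ were not optimized, and the exact exponent for a given $K$ is not determined here.

## VI. Appendix

### A. Proof of Lemma 1

Normalize so that $\theta^*=0$ and $\mathcal L_m(0)=0$. Smoothness and convexity give
$$\|\nabla\mathcal L_m(x)\|^2\le2L\mathcal L_m(x),\qquad\langle\nabla\mathcal L_m(x),x\rangle\ge\mathcal L_m(x)+\tfrac1{2L}\|\nabla\mathcal L_m(x)\|^2 .$$
Expanding the square in each gradient step, we obtain for all $x,y$
$$\|T_mx-y\|^2\le\|x-y\|^2+2\eta U\mathcal L_m(y),\qquad\|T_mx\|^2\le\|x\|^2-2\eta\mathcal L_m(x). \tag{2}$$
Call $E_j=\|\theta^j\|^2-\|\theta^{j+1}\|^2$ the *energy* of round $j$. By (2) and Jensen's inequality,
$$\frac{2\eta}S\sum_{m\in\mathcal M^j}\mathcal L_m(\theta^j)\le E_j,\qquad\frac1S\sum_{m\in\mathcal M^j}\|T_m\theta^j-\theta^j\|\le\sqrt{UE_j}. \tag{3}$$
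Hence a window of $w$ rounds with total energy $E$ has path length at most $\sqrt{UwE}$.

*Claim.* Let $q\ge1$ and $i\ge0$ be integers. If a window of at most $q^i$ rounds has energy $E$ and involves fewer than $S+i$ workers, then its displacement is at most $3i\Gamma$, where $\Gamma^2=SUq^{i-1/2}E$.

For $i=0$ the window is empty. Let $i\ge1$ and $E>0$. Cut the window into at most $q$ blocks of at most $q^{i-1}$ rounds. A block is *complete* if it involves every worker of the window, and *quiet* if its energy is at most $E/\sqrt q$.

Consider the blocks before the first complete quiet block, or all blocks if there is none. By induction and Cauchy–Schwarz, the incomplete ones contribute at most $3(i-1)\Gamma$ to the displacement. The others are not quiet, so there are at most $\sqrt q$ of them. They contribute at most $(Uq^{i-1}\sqrt q\,E)^{1/2}\le\Gamma$.

Now let $y$ be the first iterate of the first complete quiet block. By (3), each worker $m$ of the window has an iterate $y_m$ in this block with
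$$2\eta\mathcal L_m(y_m)\le SE/\sqrt q,\qquad\|y_m-y\|\le r:=(Uq^{i-3/2}E)^{1/2}.$$
Applying (2) at $y_m$ gives
$$\begin{aligned}\|T_mx-y\|^2-\|x-y\|^2&=\|T_mx-y_m\|^2-\|x-y_m\|^2+2\langle T_mx-x,\,y_m-y\rangle\\&\le SUE/\sqrt q+2r\|T_mx-x\|.\end{aligned}$$
Average over the selected workers and sum over the rounds from $y$ onward. The squared distance of the last iterate from $y$ is at most $\Gamma^2+2r\sqrt{Uq^iE}\le3\Gamma^2$. Since $1+\sqrt3<3$, the claim follows.

If $n^{1/K}<K$, the path-length bound already proves the lemma. Otherwise, use the claim with $i=K$ and $q=\lceil n^{1/K}\rceil\le(1+1/K)n^{1/K}$. Then $9q^{K-1/2}\le25n^{1-1/(2K)}$. ∎

### B. Proof of Theorem 1

Keep the same normalization, and let $E=\|\theta^j\|^2-\|\theta^{j+R}\|^2$. Each worker $m$ is selected in some round $j_m\in[j,j+R)$. By smoothness, (3) and Lemma 1,
$$\mathcal L_m(\theta^j)\le2\mathcal L_m(\theta^{j_m})+L\|\theta^j-\theta^{j_m}\|^2\le AE,\qquad A=26K^2SU\,R^{1-\frac1{2K}}/\eta .$$
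Thus $\mathcal L(\theta^j)\le A(\|\theta^j\|^2-\|\theta^{j+R}\|^2)$. Summing over $j$ gives $\sum_{j<J}\mathcal L(\theta^j)\le AR\|\theta^0\|^2$. The first assertion follows from $\|\nabla\mathcal L\|^2\le2L\mathcal L$.

Under strong convexity, $\|\theta^{j+R}\|^2\le(1-L/(2\kappa A))\|\theta^j\|^2$. Hence at most $4\kappa A/L$ windows of $R$ rounds halve the distance. ∎

### C. Proof of Lemma 2

In a product of projections, each step made by $P_i$ is orthogonal to every point produced by $P_i$. We build a closed curve that nearly has this structure, and we measure its failure by a kernel. Step 2 shrinks the kernel using many new projections, called keys. Step 3 trades many keys for few. Step 4 iterates these operations, and Step 5 turns the curve into an exact product.

Throughout, $\nu=\lceil\log_2R\rceil$. Identities in $(t,s)$ hold for almost every $t$ and every $s$.

#### Step 1: Loops

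A kernel is *$\delta$-small* if it equals $\langle f(t),g(s)\rangle$, where $f$ is measurable, $g$ is Lipschitz, both take values in some Euclidean space, and $\|f\|,\|g\|,\|g'\|\le\delta$. By taking direct sums, a sum of $\delta_i$-small kernels is $(\sum\delta_i^2)^{1/2}$-small.

A *loop of length $n$* consists of the following data.

- A finite set of *keys* $\ell$, and a Euclidean space $\mathcal H=\mathcal H_0\oplus\bigoplus_\ell\mathcal H_\ell$.
- A Lipschitz curve $x:\mathbb R/n\mathbb Z\to\mathcal H$. Its component $x_\ell$ in $\mathcal H_\ell$ is the *pointer* of $\ell$.
- For each key, a bounded measurable *control* $u_\ell:\mathbb R/n\mathbb Z\to\mathcal H_\ell$.
- For each key and each *cell* $[j,j+1)$, a status, *on* or *off*.

We require that **$x_\ell=0$ where $\ell$ is on, and $u_\ell=0$ where $\ell$ is off.** The *joint* pointer or control of a set of keys is the direct sum of their pointers or controls. The *defect* of the loop is
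$$D(t,s)=\langle x'(t),x(s)\rangle-\sum_\ell\langle u_\ell(t),x_\ell(s)\rangle .$$
The loop has *size* $\delta$ if $D$ is $\delta$-small, $\|x'\|\le\delta$, and $\max\|x\|^2-\min\|x\|^2\le\delta^2$. We use two elementary operations.

*Slowing by an integer $w$.* Replace $x,u,f,g$ by $x(t/w)$, $u(t/w)/w$, $f(t/w)/w$, $g(t/w)$, with statuses inherited. The length is multiplied by $w$, and size $\delta$ remains valid. The bounds on $u,f,x',g'$ are divided by $w$.

*Absorbing at scale $\epsilon$.* Suppose $a_\ell(t)$ vanishes where $\ell$ is off and $v_\ell(s)$ vanishes where $\ell$ is on. Suppose also that $v=(v_\ell)$ is Lipschitz with $\|v\|,\|v'\|\le\beta$. Append to each $\mathcal H_\ell$ a new summand, carrying the pointer $(\epsilon/\beta)v_\ell$ and the control $(\beta/\epsilon)a_\ell$. This has three effects.

- The kernel $\sum_\ell\langle a_\ell(t),v_\ell(s)\rangle$ is subtracted from the defect.
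- The $\epsilon$-small kernel $(\epsilon/\beta)^2\langle v'(t),v(s)\rangle$ is added to the defect.
- The appended curve has norm and speed at most $\epsilon$, and the appended control has norm at most $\beta\|a\|/\epsilon$.

#### Step 2: Shrinking the defect

**Lemma 3.** *Let $q\ge1$ be an integer with $8qn\le R$. A loop of length $n$ and size $\delta$ can be turned into one of length $8qn$ and size $\delta/q$, with $4\nu$ new keys. Their joint pointer is at most $\delta/q$, and their joint control is at most $8\nu\delta$. Old controls are divided by $8q$.*

*Proof.* Append to $\mathcal H_0$ the scalar coordinate
$$y(t)=\big(\max\|x\|^2+\delta^2-\|x(t)\|^2\big)^{1/2}\in[\delta,\sqrt2\delta].$$
We have $yy'=-\langle x',x\rangle=-D(t,t)$, so $|y'|\le\delta$. The curve now has constant norm, $D(t,t)=0$, and the loop has size $2\delta$. Slow by $8q$ and put $\epsilon=\delta/(4q)$. Then
$$\|f\|,\ \|g'\|,\ \|x'\|\le\epsilon,\qquad\|g\|\le2\delta .$$

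For $\pi\in\{0,1\}$, tile the time circle by intervals of length 2 whose endpoints have parity $\pi$. Give them distinct labels in $\{0,1\}^\nu$. Let $I_\pi(t)$ be the label at time $t$, and let $\psi_\pi(t)$ be the distance to the nearest endpoint. Since $\psi_0+\psi_1=1$,
$$D(t,s)=\sum_\pi\psi_\pi(s)D(t,s)\mathbf 1[I_\pi(t)\ne I_\pi(s)]+\sum_\pi\psi_\pi(s)D(t,s)\mathbf 1[I_\pi(t)=I_\pi(s)]. \tag{4}$$

Introduce keys $\ell=(\pi,i,b)$ for $1\le i\le\nu$ and $b\in\{0,1\}$. Such a key is on exactly when bit $i$ of $I_\pi$ equals $b$. Write $I_\pi^{<i}$ for the first $i-1$ bits, and set
$$a_\ell(t)=\mathbf 1[\ell\text{ on at }t]\;f(t)\otimes\mathbf e_{I_\pi^{<i}(t)},\qquad v_\ell(s)=\mathbf 1[\ell\text{ off at }s]\;\psi_\pi(s)g(s)\otimes\mathbf e_{I_\pi^{<i}(s)}.$$
Distinct labels have a unique first differing bit. Hence $\sum_\ell\langle a_\ell(t),v_\ell(s)\rangle$ is the first sum in (4).

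The function $v$ is Lipschitz, because $\psi_\pi$ vanishes wherever $I_\pi$ changes. Exactly $2\nu$ of the new keys are on at any time. Therefore $\|a\|\le\sqrt{2\nu}\,\epsilon$ and $\|v\|,\|v'\|\le4\sqrt{2\nu}\,\delta$. Absorb at scale $\epsilon$. The new control is at most $8\nu\delta$.

For the second sum in (4), let $c_t$ be the midpoint of the $\pi$-interval containing $t$. Since $\langle f(t),g(t)\rangle=0$, the $\pi$-th term equals $\langle\hat f(t),\hat g(s)\rangle$, where
$$\hat f(t)=\big(f(t),\ \epsilon^{-1}\langle f(t),g(c_t)-g(t)\rangle\big)\otimes\mathbf e_{I_\pi(t)},$$
$$\hat g(s)=\psi_\pi(s)\big(g(s)-g(c_s),\ \epsilon\big)\otimes\mathbf e_{I_\pi(s)}.$$
This kernel is $(1+\sqrt2)\epsilon$-small. The final defect is thus $4\epsilon$-small, because $2(1+\sqrt2)^2+1<16$. The speed is at most $\sqrt2\epsilon$, and the squared norm varies by at most $\epsilon^2$. The new size is $4\epsilon=\delta/q$. ∎

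#### Step 3: Reducing the number of keys

Let $h$ and $r$ be positive integers; in Lemmas 4 and 5, $h$ is a free parameter. Put $p=4h+1$. A *pool* is a set of $b=rp$ keys, identified with $r$ disjoint copies of $\mathbb Z_p$. The next lemma can be applied $h$ times with the same pool. This reuse is what keeps the number of workers linear in $h$.

**Lemma 4.** *Suppose a loop of length $n$ and size $\delta$ has among its keys a pool and a disjoint set $\mathcal J$ of $k\le p^r$ keys. Suppose that:*

- *in every cell, at most $z\le2h-2$ keys of each copy of $\mathbb Z_p$ are off;*
- *the joint control of $\mathcal J$ is at most $\delta$, and its joint pointer is at most $G\delta$, where $G\ge1$.*

*Then $\mathcal J$ can be replaced by one new key $*$. The new loop has length at most $(3k+1)n$ and size $3\delta$, and at most $z+2$ keys of each copy are off in any cell. The pointers and controls appended to the pool and to $*$ have joint norms at most $\delta$ and $2^bG\delta$, respectively. No existing control is enlarged.*

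*Proof.* After each cell, insert a *pause* of three cells for every $\ell\in\mathcal J$ that is on in that cell. Label the pause by $\ell$, and call its middle cell the *work cell*. Let $\phi$ map new time to old time, with unit speed on the original cells and zero speed on pauses. Keys outside $\mathcal J$ inherit their statuses from the parent cell. Their controls become $\phi'\cdot(u_\ell\circ\phi)$, which vanish on pauses.

*Postponing the controls.* On a work cell labelled $\ell$, let $\tilde u$ be the integral of $u_\ell$ over the parent cell. Elsewhere let $\tilde u=0$. Define
$$\zeta(0)=0,\qquad\zeta'=\tilde u-\phi'\cdot(u_{\mathcal J}\circ\phi),$$
where $u_{\mathcal J}$ is the joint control. Then $\zeta$ vanishes at the start of each original cell, and $\|\zeta\|,\|\zeta'\|\le\delta$. Its component in $\mathcal H_\ell$ is nonzero only if $\ell$ is on in the parent cell. Hence $\zeta(t)\perp x(\phi(t))$.

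Take $\tilde x=x\circ\phi+\zeta$ as the new curve. Delete the keys in $\mathcal J$ and merge their spaces into $\mathcal H_0$. With $x_{\mathcal J}$ denoting the old joint pointer, direct expansion gives the new defect
$$\phi'(t)D(\phi(t),\phi(s))+\langle\tilde x'(t),\zeta(s)\rangle+\Phi(t,s),\qquad\Phi(t,s)=\langle\tilde u(t),x_{\mathcal J}(\phi(s))\rangle. \tag{5}$$
The first term is $\delta$-small and the second is $2\delta$-small. It remains to absorb $\Phi$. Note that $\Phi(t,s)=0$ whenever $t$ and $s$ lie in pauses with the same label $\ell$, since then $x_\ell(\phi(s))=0$.

*Encoding the labels.* Identify $\mathcal J$ with a subset of $\mathbb Z_p^r$. On a pause labelled $\ell=(\ell_1,\dots,\ell_r)$ we turn off further pool keys. This is allowed, because their controls vanish there.

In copy $i$, first turn off keys until exactly $z$ are off. Then turn off two more, chosen so that the $z+2$ off keys sum to $\ell_i$. There are $p$ ordered pairs with the required sum. Since $p$ is odd, at most $2z+1<p$ of them repeat an element or use a key that is already off. So a suitable pair exists.

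Let $Z(t)$ be the resulting set of off pool keys on a pause. It determines the label, and all such sets have the same cardinality. For any two distinct such sets $Z,Z'$, we can therefore fix a key $\alpha(Z,Z')\in Z'\setminus Z$.

*Absorbing.* Let the key $*$ be on exactly on the work cells. Let $\psi$ equal 1 on work cells, fall linearly to 0 across the two outer cells of each pause, and vanish elsewhere. Set
$$a_*=\tilde u,\qquad v_*=(1-\psi)\,x_{\mathcal J}\circ\phi .$$
For a pool key $\alpha$, set on pauses
$$a_\alpha(t)=\tilde u(t)\otimes\!\!\sum_{\substack{Z'\ne Z(t)\\ \alpha(Z(t),Z')=\alpha}}\!\!\mathbf e_{Z'},\qquad v_\alpha(s)=\mathbf 1[\alpha\in Z(s)]\;\psi(s)\,x_{\mathcal J}(\phi(s))\otimes\mathbf e_{Z(s)},$$
and let both vanish elsewhere. These functions vanish where absorbing requires them to, and $v$ is Lipschitz.

The key $*$ contributes $(1-\psi(s))\Phi(t,s)$. The pool contributes $\psi(s)\Phi(t,s)$ when $Z(t)\ne Z(s)$, and nothing when $Z(t)=Z(s)$. In the latter case the labels agree, so $\Phi(t,s)=0$. The total contribution is therefore exactly $\Phi$.

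We have $\|a\|\le2^{b/2}\delta$ and $\|v\|,\|v'\|\le\sqrt{b+1}\,G\delta$. Absorbing at scale $\delta$ appends a control of norm at most $2^bG\delta$. By (5), the defect is then $\sqrt6\delta$-small. The speed is at most $\sqrt5\delta$, and the squared norm varies by at most $3\delta^2$. So the new size is $3\delta$. ∎

Both lemmas retain the old $\mathcal H_0$-component of the curve, up to a time change under which every integer time has an integer preimage. Each of them raises $\max\|x\|^2$ by at most $2\delta^2$.

#### Step 4: The recursion

A *$(k,G,W)$-routine* is a procedure, composed of slowing and Lemmas 3–4, that applies to every loop of length $n\le R/W$ and size $\delta$. It must have the following properties.

- It returns a loop of length at most $Wn$ and size $\delta/G$.
- It adds at most $k$ keys, with joint pointer at most $\delta$ and joint control at most $\delta/G$.
- Old keys inherit their statuses and receive no new components. Their controls are divided by at least $G$.

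**Lemma 5.**

*(a) For integers $q\ge2$ and $h\ge1$, there is a $\big(4h\nu,\ q^h,\ (8q)^h\cdot8h\nu q\big)$-routine.*

*(b) Suppose there is a $(k,G,W)$-routine with $G\ge4$ and $k\le(4h+1)^r$. Then, with $b=r(4h+1)$, there is a routine with parameters*
$$\Big(h+b,\ \ (G/3)^h,\ \ \big((3k+1)W\big)^h\lceil h2^bG\rceil\Big).$$

*Proof.* (a) Apply Lemma 3 $h$ times. Each new control is created at no more than $8\nu q$ times the size just reached, and this ratio never increases afterwards. A final slowing by $8h\nu q$ brings the joint control below the final size. The squared joint pointer is at most $\delta^2\sum_{i\ge1}q^{-2i}\le\delta^2$.

(b) Introduce a pool whose keys are always on and have trivial spaces. Repeat the following $h$ times: apply the given routine, then apply Lemma 4 to the keys it has just added. In repetition $i$, the hypotheses of Lemma 4 hold with $z=2(i-1)$. Each repetition multiplies the size by $3/G$ and the length by at most $(3k+1)W$.

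The surviving new keys are the pool and $h$ keys of type $*$. Their squared joint pointer is at most
$$\delta^2G^{-2}\sum_{i\ge0}(3/G)^{2i}\le\delta^2 .$$
Each appended control starts at no more than $2^bG$ times the current size, and this ratio never increases. Finish by slowing by $\lceil h2^bG\rceil$. ∎

The final slowing costs about one factor $G$ in length, while the $h$ repetitions gain about $G^h$. Its relative cost in the exponent is thus about $1/h$. We make these costs summable by letting $h$ grow with the depth of the recursion.

Return to the fixed $h\ge8$ of Lemma 2, and put $h_i=h^{2^i}$. Choose $d$ with $h_d^4\le\nu<h_d^8$. For large $R$ we have $d\ge2$. Let
$$H=h_0h_1\cdots h_d\le h_d^2\le\sqrt\nu,\qquad q=\lfloor R^{(1-4/h)/H}\rfloor .$$
Then $q\to\infty$ and $q^H=R^{1-4/h-o(1)}$.

Define a $(k_d,G_d,W_d)$-routine by Lemma 5(a) with parameter $h_d$. For $i=d-1,\dots,0$, define a $(k_i,G_i,W_i)$-routine from the previous one by Lemma 5(b) with parameter $h_i$. Use $r=18$ for $i\ge1$, and $r=3$ for $i=0$. The conditions on the number of keys hold, because
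$$k_d=4h_d\nu\le4h_{d-1}^{18},\qquad k_i\le91h_i\le(4h_{i-1}+1)^3\quad(1\le i<d).$$
The last routine has $k_0=13h+3$ keys.

Put $G_{d+1}=W_{d+1}=q$ and $\Lambda=2^{100}\nu^2$. For $0\le i\le d$, Lemma 5 gives
$$(G_{i+1}/3)^{h_i}\le G_i\le G_{i+1}^{h_i},\qquad W_i\le(\Lambda W_{i+1})^{h_i}G_{i+1}.$$
In particular, every $G_i\ge4$ for large $R$. We unroll these inequalities using
$$\sum_ih_0\cdots h_i\le2H,\qquad G_{i+1}^{h_0\cdots h_{i-1}}\le q^{H/h_i},\qquad\sum_i1/h_i\le2/h .$$
Since $H\log\Lambda=o(\log R)$, the result is
$$G_0\ge(q/9)^H=R^{1-4/h-o(1)},\qquad W_0\le\big(\Lambda^2q^{1+2/h}\big)^H\le R^{1-2/h+o(1)}.$$

Apply the last routine to the circle $x(t)=(\cos\omega t,\sin\omega t)$, which has no keys and length $40H$, where $\omega=\pi/(20H)$. This loop has size $\sqrt\omega$, as seen from $f=x'/\sqrt\omega$ and $g=\sqrt\omega\,x$.

Lemmas 3–4 are used at most $2H$ times in all, always at size at most $\sqrt\omega$. So $\max\|x\|^2$ grows by at most $4H\omega<1$. For large $R$, we obtain a loop with at most $13h+3$ keys, whose length $n$, size $\delta$ and joint control $u$ satisfy
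$$n\le R^{1-1/h},\qquad\delta\le R^{-1+5/h},\qquad\|u\|\le\delta,\qquad\|x\|^2\le2. \tag{6}$$
The original circle survives as a component. Hence $\|x(j^*)-x(0)\|\ge2$ for some integer $j^*$.

#### Step 5: From the loop to projections

Write the defect as $\langle f(t),g(s)\rangle$, with $f$ and $g$ taking values in $\mathcal G$. In $\mathcal Z=\mathcal H\oplus\mathcal G$, define for $0\le j<n$
$$y_j=(x(j),0),\qquad w_j=\Big(x(j+1)-x(j)-\int_j^{j+1}\!u,\ \ -\int_j^{j+1}\!f\Big),$$
and put $y_n=y_0$. Then $\|w_j\|\le\sqrt5\delta$. Integrating the defect over cell $j$ shows that $w_j\perp(x(s),g(s))$ for every $s$.

Let $Q$ be the projection onto $\mathcal N=\operatorname{span}\{w_j\}$. It follows that $\|Qy_j\|\le\|g(j)\|\le\delta$. Therefore
$$c_j=\frac{Qy_j+2w_j}{6\delta}\in\mathcal N\qquad\text{satisfies}\qquad\|c_j\|\le1 .$$
We can pass from $y_j$ to $y_{j+1}$ as follows.

- Replace the component $Qy_j$ by the average of $Qy_j$ and $6\delta c_j$. This gives $y_j+w_j$.
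- Erase the $\mathcal G$-component. This gives $x(j+1)-\int_j^{j+1}u$.
- Erase the $\mathcal H_\ell$-component for each key $\ell$ that is on in cell $j$. This gives $y_{j+1}$, because $x_\ell(j+1)=0$ for these keys and $u_\ell=0$ for the others.

It remains to supply the small vectors $6\delta c_j$. Take a complete binary tree of depth $\nu$ with vertex set $\mathcal V$, and color its edges properly with three colors. Assign a different leaf to each $j<n$. Work in the space
$$\mathbb R\ \oplus\ \mathcal Z\ \oplus\ \big(\mathbb R^{\mathcal V}\otimes(\mathbb R\mathbf e\oplus\mathcal N)\big),\qquad X_j=(1,\sigma y_j,0).$$
Let $\rho=\cos^h(\pi/2h)\ge e^{-2/h}$, and define $\vartheta\in(0,\pi/2)$ by $\tan\vartheta=12\sigma\delta\rho^{-2\nu}$. We use the following operators. Each is the identity on the orthogonal complement of the space on which it is described.

1. *Tap.* On the plane spanned by the first coordinate and $\mathrm{root}\otimes\mathbf e$, project onto $(\cos\vartheta,\sin\vartheta)$. On $\mathcal Z$, multiply by $\cos^2\vartheta$.
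2. *Transport*, one operator for each color and each $0\le i\le h$. On every edge (parent, child) of that color, project onto $\cos\frac{i\pi}{2h}\,\mathrm{parent}+\sin\frac{i\pi}{2h}\,\mathrm{child}$, tensored with the identity.
3. *Read.* At the leaf of each $j$, apply $\frac12(I+\mathbf ec_j^\top+c_j\mathbf e^\top)$.
4. *Mix.* Replace the $\mathcal N$-component of $\mathcal Z$ and the $\mathcal N$-component at the root by their average.
5. *Clear.* Erase the whole tree space and $\mathcal G$.
6. *Keys*, one operator for each key $\ell$. Erase $\mathcal H_\ell$.

There are at most $16h+10$ operators. All are symmetric with spectrum in $[0,1]$.

Applying the transports $i=1,\dots,h$ of the appropriate color moves a vector down one edge and multiplies it by $\rho$. Applying $i=h-1,\dots,0$ moves it up one edge with the same factor.

The tap sends $X_j$ to $\cos^2\vartheta\,(1,\sigma y_j,\tan\vartheta\;\mathrm{root}\otimes\mathbf e)$. Transport the last component to the leaf of $j$, read, and transport it back. Apart from the common factor $\cos^2\vartheta$, the root now holds
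$$\tfrac12\rho^{2\nu}\tan\vartheta\,(\mathbf e+c_j)=6\sigma\delta(\mathbf e+c_j).$$
Now mix, clear, and apply the keys that are on in cell $j$. The state becomes exactly $\cos^2\vartheta\,X_{j+1}$. This takes $O(h\nu)$ operators.

After all $n$ cells, $X=X_0$ has been multiplied by $\lambda=\cos^{2n}\vartheta\ge\exp(-n\tan^2\vartheta)$. For large $R$ we have $\rho^{-2\nu}\le R^{6/h}$. By (6),
$$n\tan^2\vartheta\le144\sigma^2R^{-1+21/h},$$
which is assertion 1.

To obtain projections, double the space. Replace each operator $T$ by the projection
$$\begin{pmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&I-T\end{pmatrix},$$
followed by the projection onto the first copy. This adds one projection to the family and doubles the length.

Finally, add the projections onto the lines through $X_0$ and $X_{j^*}$. Insert each at the moment when the state lies on its line, and discard any unused projections. There are now at most $16h+13$ projections. The product has $O(h\nu n)\le R^{1-1/(2h)}$ factors.

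Both $X_0$ and $X_{j^*}$ have first coordinate 1 and squared norm at most 3, and they differ by at least $2\sigma$. The parallelogram they span thus has area at least $2\sigma$. The angle $\chi$ between them satisfies $\sin\chi\ge2\sigma/3$, which gives assertion 3. The two lines alone contribute at least $(1-|\cos\chi|)I\succeq\frac12\sin^2\chi\,I$ to $\sum_i(I-P_i)$. This gives assertion 2. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let $h=\lfloor K/18\rfloor\ge22$. Then
$$16h+13\le K-1=M-S,\qquad 21/h<400/K\le1 .$$

*Theorem 2.* Apply Lemma 2 with $\sigma^2=5M/\kappa$. For each projection $P_m$, give one worker the loss $\mathcal L_m(\theta)=\frac L2\|(I-P_m)\theta\|^2$. Give the remaining workers, of which there are at least $S$, the zero loss. Assumptions 1–2 hold with $\theta^*=0$. By assertion 2, the Hessian of $\mathcal L$ is at least $\frac{2L\sigma^2}{9M}I\succeq\frac L\kappa I$.

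A round that selects worker $m$ and $S-1$ zero-loss workers applies the operator
$$I-\gamma(I-P_m),\qquad\gamma=\frac{1-(1-\eta L)^U}{S}\in(0,1].$$
Repeating this round $\lceil4\ln R/\gamma\rceil$ times implements $P_m$ with an error of at most $R^{-4}$ in operator norm.

Implement every factor of $\Pi$ in this way. For large $R$, this takes at most $R-M$ rounds. Fill the period up to $R$ rounds using only zero-loss workers, including each of them at least once. Repeating the period gives an $R$-bounded schedule.

Start from $\theta^0=X$ and run $t=\lceil\kappa R^{1-400/K}\rceil\le R^2$ periods. At most $R^3$ projections are imitated. All the maps are contractions, so the errors add up to at most $\|X\|/R$. By assertion 1,
$$\frac{\|\theta^{tR}\|}{\|\theta^0\|}\ge\exp\!\Big(-720M\big(R^{21/h-400/K}+R^{21/h-1}\big)\Big)-\frac1R .$$
The right side tends to 1 as $R\to\infty$. Since $\|\theta^j\|$ is nonincreasing, the theorem follows. ∎

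*Corollary 1.* The upper bound is Lemma 1 with $S=U=1$, $\eta=1/L$, and the losses $\frac L2\operatorname{dist}(\cdot,V_m)^2$ for the given subspaces $V_m$. The proof of that lemma is valid in any Hilbert space.

For the lower bound, use Lemma 2 with $R=n$ and $\sigma=1$. Take the initial segment from assertion 3, and repeat its last factor until it has $n$ factors. The squared displacement is at least $\frac49\|X\|^2$. By Pythagoras, the sum of squared steps is at most
$$(1-\lambda^2)\|X\|^2\le288\,n^{-1+21/h}\|X\|^2 .$$
Hence $s_K(n)\ge n^{1-21/h}/648\ge n^{1-400/K}$ for large $n$. ∎

## References

[1] F. Zhu, J. Zhang, and X. Wang, "Communication-efficient local SGD with age-based worker selection," arXiv:2210.17073, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

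[3] T. Chen, Z. Guo, Y. Sun, and W. Yin, "CADA: Communication-adaptive distributed Adam," in *Proc. AISTATS*, 2021.

[4] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022.

[5] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," in *Proc. ICML*, 2023.

[6] A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," in *Proc. ICML*, 2024.

[7] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Rev.*, vol. 38, 1996.

[8] C. Bargetz, V. I. Kolobov, S. Reich, and R. Zalas, "Linear convergence rates for extrapolated fixed point algorithms," arXiv:1805.03932, 2018.

[9] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, vol. 59, 1995.

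[10] A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354, 2012.

[11] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, 2014.

[12] E. Kopecká and A. Paszkiewicz, "Strange products of projections," arXiv:1508.05029, 2015.

[13] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[14] V. Giovannetti, S. Lloyd, and L. Maccone, "Quantum random access memory," *Phys. Rev. Lett.*, vol. 100, 2008.

[15] P. R. Halmos, "Normal dilations and extensions of operators," *Summa Brasil. Math.*, vol. 2, 1950.
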